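# Laplace expansions with no restriction on the dimension, and deterministic evaluation of $G$-Wishart normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian structure learning in Gaussian graphical models requires $G$-Wishart normalizing constants. These are integrals whose dimension $d$ often far exceeds the large parameter $\beta$ available to Laplace's method. We prove that the method remains valid to all orders if it is centered at the mean instead of the mode. For a strongly convex exponent whose Hessian is bounded and analytic in a strip, the $k$th-order approximation to the log-integral has error at most $d(Ck/\beta)^k$, whatever the dimension. By contrast, no formula based on finitely many derivatives at the mode improves on $d/\beta$ once $d\gg\beta^2$. For the $G$-Wishart distribution with shape $\delta$, on any graph with $p$ vertices, the error is at most $d(Ckr/\delta)^k$. Here $r\le p$ always, and $r$ is also bounded in terms of the maximum degree and the conditioning of the mean alone. The approximation is the value of a convex program. It gives deterministic polynomial-time evaluation, with vanishing relative error, for every graph and scale matrix when $\delta\ge p^{1+c}$, and for well-conditioned problems of bounded degree when $\delta\ge p^c$, for any $c>0$.

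## 1 Introduction

A Gaussian graphical model for $p$ variables is specified by a graph $G$, whose missing edges mark the zeros of the precision matrix. Its conjugate prior is the $G$-Wishart distribution (Roverato, 2002). The posterior probability of $G$ then involves a ratio of two integrals of dimension $d=p+|G|$, where $|G|$ is the number of edges. Unless $G$ is decomposable, evaluating them is a long-standing difficulty.

Atay-Kayis and Massam (2005) estimate these constants by Monte Carlo, and randomized polynomial-time algorithms follow from log-concavity (Lovász and Vempala, 2006). Exact representations by series or Fourier integrals are due to Uhler et al. (2018) and Wong et al. (2024). Mohammadi et al. (2023) approximate a ratio of prior constants with identity scale. The cheapest general option is Laplace's method (Lenkoski and Dobra, 2011).

Liu and Martin (2019) designed a prior with that option in mind. They center it at the maximum likelihood estimator, so that its shape parameter $\delta$ can be large, and they approximate both constants at the mode. They observe good accuracy with $\delta$ near 10 and $d$ in the hundreds, and they raise the possibility of obtaining asymptotic accuracy by letting $\delta$ grow with the sample size $n$. Their theorem, however, concerns only the posterior constant and needs $d=o(n^{1/3})$, the range suggested by Shun and McCullagh (1995).

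General theory has advanced since then. For an integral $\int e^{-\beta f}$, Katsevich (2024) justifies the expansion when $d^2\ll\beta$, and Spokoiny (2023) gives first-order bounds in terms of an effective dimension. Katsevich and Katsevich (2026) expand the logarithm with remainder $O(d^{k+1}/\beta^k)$, which approaches the concentration threshold $d\ll\beta$. Larger dimensions have been reached under absolute summability or limited dependence conditions on the interactions (Ogden, 2021; Isaev et al., 2025; Barvinok, 2026). The $G$-Wishart problem typically has $d\gg\beta$, and its log-determinant couples all the coordinates.

Here we remove the restriction on the dimension. The obstacle is the choice of center, because many small biases can add up and carry the distribution far from its mode. We expand around the mean, which can be located by minimizing the expansion itself. Theorem 1 bounds the remainder by $d(Ckw^2/\beta)^k$, where $w$ measures the size of a Gaussian vector in any norm with respect to which $f''$ is analytic. For the maximum norm, $w$ does not grow with $d$. Theorem 2 applies this to arbitrary graphs, and Theorem 3 turns it into a deterministic algorithm.

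Several ingredients have a history. The formal series is the loop expansion of the effective action in physics (Jackiw, 1974). The flow equation in our proof is that of Wetterich (1993), and it is related to stochastic localization (Eldan, 2013). Cauchy estimates on polydiscs were used for dimension-free semiclassical bounds by Sjöstrand (1993), and iteration on shrinking domains is familiar from Nishida (1977). Our contribution is the bound on the remainder, which comes from a maximum principle for the flow equation, and its consequences.

Section 2 defines the expansion. Section 3 states the error bounds and shows that they are sharp, and Section 4 treats computation. Concluding remarks are in Section 5, and proofs are in the appendices.

## 2 Model specification

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $f''$ for a Hessian and $\partial_u$ for a directional derivative. Constants $C,c>0$ may change from line to line and are universal unless stated otherwise.

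### 2.1 Prior

Let $\mathcal S_G$ be the space of symmetric matrices that vanish at the missing edges of $G$. We identify it with $\mathbb R^d$ through the free entries and write $\mathcal P_G$ for its positive definite cone. For $\delta>2$ and positive definite $D$, put $\beta=(\delta-2)/2$ and $\Sigma=D/(\delta-2)$. The normalizing constant of the $G$-Wishart distribution $\mathsf W_G(\delta,D)$ is
$$
I_G(\delta,D)=\int_{\mathcal P_G}e^{-\beta f(\Omega)}\,d\Omega,\qquad f(\Omega)=\operatorname{tr}(\Sigma\Omega)-\log\det\Omega. \tag{1}
$$
The Hessian of $f$ at $M$ is the form $Q(M)[A,B]=\operatorname{tr}(M^{-1}AM^{-1}B)$. We denote the mean of $\mathsf W_G(\delta,D)$ by $\bar M$.

### 2.2 Posterior

Let $\hat\Omega_G$ be the maximum likelihood estimator over $\mathcal P_G$ from $n$ observations, and set $\Sigma_G=\hat\Omega_G^{-1}$. This matrix agrees with the sample covariance on the diagonal and the edges, which are the only entries that enter (1). With graph prior $\pi(G)$ and likelihood power $\alpha\in(0,1]$, the empirical prior of Liu and Martin (2019) gives
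$$
\pi^n(G)\propto\pi(G)\,\frac{I_G(\delta+\alpha n,(\delta+\alpha n-2)\Sigma_G)}{I_G(\delta,(\delta-2)\Sigma_G)}. \tag{2}
$$
An ordinary $G$-Wishart prior also leads to a ratio of two integrals of the form (1).

### 2.3 Centering at the mean

Now let $f$ be any smooth function with positive definite Hessian on an open convex set $\mathcal D\subseteq\mathbb R^d$. For $x\in\mathcal D$ define
$$
\Gamma(x)=\sup_{\theta\in\mathbb R^d}\Big\{-\log\int_{\mathcal D}e^{\theta\cdot(y-x)-\beta f(y)}\,dy\Big\}=\min_{X:\ \mathsf EX=x}\{\beta\,\mathsf Ef(X)-\mathsf h(X)\}, \tag{3}
$$
where $\mathsf h$ is differential entropy. The equality is the Gibbs variational principle. The tilts of $e^{-\beta f}$ form a regular exponential family, and both extrema are attained by the member with mean $x$. The function $\Gamma$ is convex. If $\mathcal I=\int_{\mathcal D}e^{-\beta f}$ is finite, then
$$
\log\mathcal I=-\min_x\Gamma(x), \tag{4}
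$$
and the minimizer is the mean of $e^{-\beta f}/\mathcal I$.

To expand $\Gamma(x)$, put $\eta=\beta^{-1/2}$ and substitute $y=x+\eta Y$ and $\theta=\beta\nabla f(x)+u/\eta$. This leads to expectations over $Y\sim\mathsf N(0,f''(x)^{-1})$ involving
$$
T=\sum_{j\ge3}\frac{\eta^{j-2}}{j!}f^{(j)}(x)[Y,\dots,Y].
$$
There is a unique formal series $u=\sum_{i\ge1}u_i\eta^i$ with $\mathsf E[Ye^{u\cdot Y-T}]=0$, since the coefficient of $\eta^i$ determines $u_i$ from its predecessors. Define $a_j(x)$ by
$$
-\log\mathsf E\,e^{u\cdot Y-T}=\sum_{j\ge1}a_j(x)\eta^{2j}. \tag{5}
$$
Odd powers vanish by symmetry. For example, in coordinates where $f''(x)=I$,
$$
a_1=\tfrac18\sum_{i,j}f_{iijj}-\tfrac1{12}\sum_{i,j,l}f_{ijl}^2 .
$$
The approximation of order $k$ is
$$
\Phi_k(x)=\beta f(x)+\frac12\log\det\frac{\beta f''(x)}{2\pi}+\sum_{j=1}^{k-1}\frac{a_j(x)}{\beta^j}.
$$
For fixed $d$, $f$ and $x$, the classical Laplace expansion holds uniformly for bounded $u$, together with its $u$-derivatives. Solving for the optimal $u$ gives
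$$
\Gamma(x)=\Phi_k(x)+O(\beta^{-k}),\qquad\beta\to\infty. \tag{6}
$$
For convex $f$, this needs smoothness only near $x$. Our task is to make (6) uniform in the dimension.

## 3 Accuracy of the expansion

### 3.1 Setup and assumptions

Fix $m\in\mathcal D$. Let $H=f''(m)$ and $Y\sim\mathsf N(0,H^{-1})$. Choose a norm $\|\cdot\|$ on $\mathbb C^d$ that is invariant under complex conjugation.

**Assumption 1.** The real points of the ball $\{z\in\mathbb C^d:\|z-m\|<1\}$ lie in $\mathcal D$. The function $f$ extends holomorphically to this ball, and on it
$$
\|H^{-1/2}f''(z)H^{-1/2}-I\|_{op}\le\tfrac12 .
$$

**Assumption 2.** The number $w$ is a *width* of the norm. This means that, for all $\tau\ge1$ and all complex $d\times d$ matrices $B$,
$$
\mathsf P(\|Y\|\le\tau w)\ge\exp(-d\,e^{-\tau^2}), \tag{W1}
$$
$$
\|H^{-1/2}BH^{-1/2}\|_*\le w^2\sup_{\|y\|,\|y'\|\le1}|y^\top By'|. \tag{W2}
$$

**Assumption 3.** For some $\gamma\ge1$ and all $x\in\mathcal D$,
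$$
\operatorname{tr}\{Hf''(x)^{-1}\}\le\gamma d+w^2(x-m)^\top H(x-m).
$$

Assumption 3 is a weak form of strong convexity that allows the exponential tails of (1). Assumption 2 allows the Gaussian measure of the ball to be exponentially small in $d$, so the integral need not concentrate where $f$ is known to be analytic. Any number larger than a width is again a width.

**Lemma 1.** *(a) For every norm, $4(\mathsf E\|Y\|^2)^{1/2}$ is a width. (b) For $\|z\|=\max_i|z_i|/\rho$, the number $3\max_i(\operatorname{Var}Y_i)^{1/2}/\rho$ is a width.*

*Proof.* See Appendix B.1. ∎

### 3.2 General integrals

**Theorem 1.** *Under Assumptions 1–3 there is a constant $C$, depending only on $\gamma$, such that for all integers $k\ge1$ and all $\beta\ge Ckw^2$,*
$$
|\Gamma(m)-\Phi_k(m)|\le d\Big(\frac{Ckw^2}{\beta}\Big)^k,\qquad |a_k(m)|\le d\,(Ckw^2)^k .
$$
*Moreover, $R_k=\Phi_k/\beta-f$ satisfies, for all $u\in\mathbb R^d$,*
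$$
\|H^{-1/2}R_k''(m)H^{-1/2}\|_{op}\le\frac{Cw^2}\beta,\qquad
|\partial_uR_k(m)|\le\frac{Cw^2}\beta\sup_{\|z-m\|<1}|\partial_uf(z)-\partial_uf(m)|. \tag{7}
$$

*Proof.* See Appendix A.1. ∎

For the Euclidean norm $w^2$ is of order $d$, and we recover the rate of Katsevich and Katsevich (2026), whose theorem needs neither convexity nor analyticity. For the maximum norm the dimension disappears from the small parameter.

**Corollary 1.** *Let $f$ be holomorphic on the strip $\max_i|\operatorname{Im}z_i|<\rho$, with $\|f''\|_{op}\le\Lambda$ there. Suppose that $f$ is real on $\mathbb R^d$ and that $f''\succeq\lambda I$ on $\mathbb R^d$, where $\lambda>0$. Then, with $C=C(\lambda,\Lambda,\rho)$, for every $d$, every $k$ and every $\beta\ge Ck$,*
$$
\Big|\log\int e^{-\beta f}+\inf_x\Phi_k(x)\Big|\le d\Big(\frac{Ck}\beta\Big)^k .
$$

*Proof.* Take $\|z\|=\max_i|z_i|/\rho'$ with $\rho'=\rho\lambda/(4\Lambda)$. For every real $m$, the Schwarz lemma gives $\|f''(z)-H\|_{op}\le2\Lambda\rho'/\rho=\lambda/2$ when $\|z-m\|<1$. So the assumptions hold at every $m$, with $w=3/(\rho'\sqrt\lambda)$ and $\gamma=\Lambda/\lambda$. Apply Theorem 1 and (4). ∎

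### 3.3 $G$-Wishart constants

Let $\Delta$ be one plus the maximum degree of $G$. For $\xi\ge2$ set
$$
\Theta(\xi)=\{M\in\mathcal P_G:\xi^{-1}I\preceq M\preceq\xi I\},\qquad
r=\min\{p,\ \xi^4(\Delta+\log p),\ \xi^4\Delta^2\}.
$$
The set $\Theta(\xi)$ is the sieve used by Liu and Martin (2019). With $f$ as in (1), our approximation to $\log I_G(\delta,D)$ is
$$
J_k=-\min_{M\in\Theta(\xi)}\Phi_k(M).
$$

**Theorem 2.** *There is a universal constant $C_0$ such that the following holds for every graph $G$, every positive definite $D$, and all $k\ge1$ and $\beta\ge C_0kr$. Put $\mathcal E_k=d(C_0kr/\beta)^k$. On $\Theta(\xi)$,*
$$
|\Gamma-\Phi_k|\le\mathcal E_k,\qquad \tfrac12\beta Q\preceq\Phi_k''\preceq\tfrac32\beta Q. \tag{8}
$$
*If $\bar M\in\Theta(\xi)$, then $J_k$ and the minimizer $M_k$ satisfy*
$$
|\log I_G(\delta,D)-J_k|\le\mathcal E_k,\qquad\|M_k-\bar M\|_F^2\le8\xi^2\mathcal E_k/\beta .
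$$
*In particular, if $\beta\ge C_0kp$ then, with no condition on $G$ or $D$,*
$$
\Big|\log I_G(\delta,D)+\inf_{\mathcal P_G}\Phi_k\Big|\le d\Big(\frac{C_0kp}\beta\Big)^k .
$$

*Proof.* See Appendix A.2. ∎

The last bound covers dense graphs, for which $d$ can be almost as large as $\beta^2$. When $\Delta$ and $\xi$ are bounded, the theorem applies with a large fixed $\delta$ and arbitrary $p$. The error per parameter is then at most $(Ck/\delta)^k$, which is $e^{-c\delta}$ for the best $k$, with constants depending on $\Delta$ and $\xi$.

### 3.4 Technical remarks

First, the order of $\mathcal E_k$ cannot be improved for the complete graph, or over graphs with $\Delta\ge\log p$ and bounded $\xi$. Its growth in $k$ is also needed.

**Proposition 1.** *Let $G$ be a disjoint union of cliques of size $q$. Then $\Gamma-\Phi_k$ is constant on $\mathcal P_G$. There are $c_k,C_k>0$, depending only on $k$, such that*
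$$
|\Gamma-\Phi_k|\ge c_k\,d\,(q/\beta)^k\qquad\text{whenever } q\ge C_k \text{ and } \beta\ge C_kq .
$$
*For $q=1$, we have $|a_k|\ge d(ck)^k$ for all large odd $k$.*

Second, Corollary 1 has no counterpart at the mode.

**Proposition 2.** *For each $j$ and each $d\ge2$ there are two functions satisfying the hypotheses of Corollary 1 with $(\lambda,\Lambda,\rho)=(\frac12,2,\frac12)$ and having the following properties. They have the same minimizer and the same derivatives there through order $j$. If $j$ is fixed, $\beta\to\infty$ and $d/\beta^2\to\infty$, then their log-integrals eventually differ by at least $cd/\beta$.*

*Proofs.* See Appendices B.5 and B.6. ∎

## 4 Computation

### 4.1 A convex program

By (8), $J_k$ is the value of a convex program. We count operations on real numbers, including logarithms and square roots.

**Theorem 3.** *Suppose that $\beta\ge C_0kr$ and $\bar M\in\Theta(\xi)$. For $\varepsilon\in(0,1)$, a deterministic algorithm computes $\log I_G(\delta,D)$ to within $\mathcal E_k+\varepsilon$ in $(2d)^{O(k)}\log(\beta\xi/\varepsilon)$ operations.*

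*Proof.* See Appendix A.3. ∎

If $\beta\ge rp^c$ for some $c>0$, a fixed $k$ therefore gives any prescribed inverse-polynomial relative error for $I_G$ in polynomial time. If only $\beta\ge Cr\log(2d/\varepsilon)$, then $k=\lceil\log(2d/\varepsilon)\rceil$ gives relative error $O(\varepsilon)$ in quasi-polynomial time.

### 4.2 Locating the mean

The hypothesis on $\bar M$ can be checked without integration.

**Proposition 3.** *There are universal constants $C_1,C_2$ such that each of the following implies $\bar M\in\Theta(\xi)$.*

*(a) $\beta\ge p$, the eigenvalues of $\Sigma$ lie in $[\xi_0^{-1},\xi_0]$, and $\xi\ge2p\xi_0$.*

*(b) $\beta\ge2\Delta$, $\Sigma$ has unit diagonal, and $\sum_{j\sim i}\Sigma_{ij}^2\le1/(25\Delta)$ for each $i$, the sum being over the neighbors of $i$.*

*(c) $\beta\ge C_1r\log(2d)$, and every symmetric $\Sigma'$ with $\max_{i,j}|\Sigma'_{ij}-\Sigma_{ij}|\le C_1\xi r/\beta$ agrees on the diagonal and the edges with the inverse of some matrix in $\Theta(\xi/2)$.*

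*(d) The mode of $\mathsf W_G(\delta,D)$ lies in $\Theta(\xi/4)$, and $\beta\ge C_2\xi^2r\sqrt d$.*

*Proof.* See Appendix B.7. ∎

Part (a) can always be arranged when $\beta\ge p$, and $\xi_0$ enters the cost only through its logarithm. In (b), a unit diagonal is obtained by rescaling the variables, which changes $I_G$ by an explicit factor. So (b) includes the default choice $D=I$. For the empirical prior, (d) puts the sieve condition on $\hat\Omega_G$. Part (c) asks that this condition survive a small entrywise perturbation of the sample covariance.

### 4.3 The posterior over graphs

Let $\hat\pi^n$ be (2) with both log-constants replaced by their approximations $J_k$.

**Corollary 2.** *Fix $c>0$ and let $p\to\infty$. The following hold uniformly over the support of $\pi$.*

*(a) If $n\ge p$, $\delta\ge p^{1+c}$, $k>2/c$ is fixed, and $\xi$ is chosen by Proposition 3(a), then almost surely*
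$$
\hat\pi^n(G)/\pi^n(G)=1+O(p^{2-ck}).
$$
*This holds for any graph prior and any true precision matrix.*

*(b) Suppose that, over the support of $\pi$, $\Delta$ is bounded and the prior and posterior means lie in $\Theta(\xi)$ for a fixed $\xi$. If $\delta\ge p^c$ and $k>1/c$ is fixed, the ratio is $1+O(p^{1-ck})$. Here $p$ may exceed $n$.*

*Proof.* In (a), every $\hat\Omega_G$ exists almost surely, $d\le p^2$ and $r\le p$. In (b), $d=O(p)$ and $r=O(1)$. By Theorem 2, every unnormalized weight has the stated relative error, and normalizing preserves its order. ∎

Part (a) covers the whole range $p\asymp n^{c'}$, $c'<1$, considered by Liu and Martin (2019), with a shape parameter $\delta=o(n)$.

## 5 Concluding remarks

A large shape parameter makes $G$-Wishart constants accessible to Laplace's method, and it need not be large compared with the number of parameters. It suffices to compare it with $p$ in general, and with the degree in well-conditioned problems.

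The results have limits. The constants are large and do not certify a choice such as $\delta=10$, and we report no numerical experiments. At fixed $\delta$ we control the error per parameter, so a deterministic scheme with vanishing relative error at $\delta=3$ is not provided. Finally, we evaluate the weight of each graph but do not address the search over graphs.

## A Proofs of the theorems

### A.1 Proof of Theorem 1

The statement is invariant under affine changes of variables and under adding affine functions to $f$. So assume $m=0$, $H=I$, $f(0)=0$ and $\nabla f(0)=0$. Write $B_\ell=\{z\in\mathbb C^d:\|z\|<\ell\}$, and assume $\beta\ge2^{21}kw^2$.

*A global extension.* We use a theorem of Azagra and Mudarra (2017). If
$$
h(x)-h(y)-\nabla h(y)\cdot(x-y)\ge|\nabla h(x)-\nabla h(y)|^2/(2L)
$$
for all $x,y$ in a set, then $h$ extends from that set to a convex function on $\mathbb R^d$ with $L$-Lipschitz gradient. On the real part of $B_1$, the function $h=f-|x|^2/8$ has Hessian between $I/4$ and $5I/4$, so the condition holds with $L=25/4$. We obtain $\tilde f\in C^{1,1}(\mathbb R^d)$, equal to $f$ on that set, with
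$$
I/4\preceq\tilde f''\preceq7I\quad\text{almost everywhere}.
$$
Let $\tilde\Gamma$ be (3) for $\tilde f$. Put $v(x)=\tilde f(x)-|x|^2/2$ on $\mathbb R^d$, and $v(z)=f(z)-z^\top z/2$ on $B_1$. The two definitions agree where both apply.

*A truncated Gaussian.* Let $g\sim\mathsf N(0,I)$, and let $Z$ have the law of $g$ conditioned on $\|g\|\le\sqrt\beta/40$. Set $\kappa=\exp\{-\beta/(1600w^2)\}$. By (W1), the relative entropy of $Z$ with respect to $g$ is at most $\kappa d$. The inequality $W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996) gives a coupling with
$$
\mathsf E|g-Z|^2\le2\kappa d. \tag{9}
$$

*An iteration.* Fix any real $u_0$ with $\sup_{B_1}|\partial_{u_0}f|\le1/4$, and define the seminorm
$$
[F]_\ell=\sup_{B_\ell}\max\{\|F''\|_{op},\,|\partial_{u_0}F|\}.
$$
The linear part of $\partial_{u_0}f$ is $u_0^\top z$, which is also bounded by $1/4$ on $B_1$ by Cauchy's estimate. Hence $[v]_1\le1/2$. For $t\in[0,1]$ and a complex parameter $\hbar$, set
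$$
N_t(A)=\tfrac12\operatorname{tr}\{A(I+tA)^{-1}\},\qquad P_0=v,\qquad P_{j+1}(t,z)=v(z)+\hbar\int_0^tN_s(P_j''(s,z))\,ds .
$$
Let $\hbar_j=2^{-20}/(jw^2)$. We need three lemmas, which are proved in Appendices B.2–B.4.

**Lemma 2.** *For $j\ge1$ and $t\in[0,1]$, $P_j$ is holomorphic in $(z,\hbar)$ on $B_{3/4}\times\{|\hbar|<\hbar_j\}$, and there*
$$
[P_j-v]_{3/4}\le\tfrac18,\qquad[P_j-P_{j-1}]_{3/4}\le(|\hbar|/\hbar_j)^j,\qquad|P_j-v|\le d|\hbar| .
$$
*Also $\|\partial_uP_i''(t,z)\|_F\le5w|u|$ for $0\le i\le j$ and $\|z\|\le1/2$.*

**Lemma 3.** *For $\hbar=1/\beta$ and real $x$ with $\|x\|\le1/4$,*
$$
\Big|\tilde\Gamma(x)-\frac\beta2|x|^2-\frac d2\log\frac\beta{2\pi}-\beta P_k(1,x)\Big|\le4d(\beta\hbar_k)^{-k}+Cd\sqrt\kappa .
$$

**Lemma 4.** *$|\Gamma(0)-\tilde\Gamma(0)|\le Cd\kappa^{1/4}$, where $C$ depends only on $\gamma$.*

By Lemma 2, $P_j-P_{j-1}=O(\hbar^j)$. So the coefficient $F_i(z)$ of $\hbar^i$ in $P_j(1,z)$ is the same for all $j\ge i$. Cauchy's estimate in $\hbar$, applied to $P_i-v$ and to $(P_{i+1}-v)/\hbar$, gives
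$$
[F_i]_{3/4}\le\hbar_i^{-i},\qquad|F_{i+1}|\le d\,\hbar_{i+1}^{-i}. \tag{10}
$$
The function $(P_k-v)/\hbar$ is bounded by $d$ on $|\hbar|<\hbar_k$. At $\hbar=1/\beta\le\hbar_k/2$ it therefore differs from its Taylor polynomial of degree $k-1$ by at most $2d(\beta\hbar_k)^{-k}$. With Lemma 3 this yields, for real $\|x\|\le1/4$,
$$
\Big|\tilde\Gamma(x)-\beta f(x)-\frac d2\log\frac\beta{2\pi}-\sum_{i=1}^k\beta^{1-i}F_i(x)\Big|\le6d(\beta\hbar_k)^{-k}+Cd\sqrt\kappa. \tag{11}
$$

Neither $\tilde f$ nor the $F_i$ depend on $\beta$. Let $\beta\to\infty$ in (11) and compare with (6) for $\tilde f$. Uniqueness of asymptotic expansions gives $F_1=\frac12\log\det f''$ and $F_{i+1}=a_i$ on this real ball.

The bound on $|\Gamma(0)-\Phi_k(0)|$ now follows from (11), Lemma 4 and the inequality $e^{-s}\le(k/s)^k$. The bound on $a_k$ follows from (10). Finally, $R_k=\sum_{i\le k}\beta^{-i}F_i$ up to an additive constant. With $s=2^{20}w^2/\beta\le1/(2k)$, its seminorm is at most
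$$
\sum_{i\le k}(is)^i\le\sum_{i\ge1}is\,2^{1-i}=4s .
$$
This proves (7), after scaling $u$ to satisfy the condition on $u_0$. ∎

### A.2 Proof of Theorem 2

Fix $M\in\Theta(\xi)$. For $A$ in the complexification of $\mathcal S_G$, write $\tilde A=M^{-1/2}AM^{-1/2}$. This map turns $H=Q(M)$ into the Frobenius inner product on the subspace $\mathcal L=\{\tilde A:A\in\mathcal S_G\}$. Consider the norms
$$
\|A\|_{(1)}=6\|\tilde A\|_{op}\ \le\ \|A\|_{(2)}=6\xi\Delta\max_{i,j}|A_{ij}| .
$$

*Assumption 1.* If $\|A\|_{(1)}<1$, then $S=(I+\tilde A)^{-1}$ satisfies $\|S-I\|_{op}\le1/5$. The Hessian at $M+A$ is the form $(U,U')\mapsto\operatorname{tr}(SUSU')$ on $\mathcal L$. It differs from the identity by at most $(6/5)^2-1<1/2$ in operator norm. So the assumption holds for both norms.

*Assumption 2.* The matrix $\tilde Y$ is a standard Gaussian vector in $\mathcal L$. It is thus a conditional expectation of a standard Gaussian vector in the space of all symmetric matrices. Jensen's inequality gives
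$$
\mathsf E\|\tilde Y\|_{op}^2\le Cp,\qquad V:=\mathsf E\tilde Y^2\preceq pI .
$$
Since $Q(M)[A,A]\ge\xi^{-2}\|A\|_F^2$, the covariance of $Y$ is dominated by that of $\xi Y_0$, where $Y_0$ is standard Gaussian in $(\mathcal S_G,\|\cdot\|_F)$. Hence convex functions of $Y$ have expectations no larger than those of $\xi Y_0$.

The free entries of $Y_0$ are independent with variance at most one, and each row has at most $\Delta$ of them. For such a matrix, Bandeira and van Handel (2016, Theorem 1.1) give $\mathsf E\|Y_0\|_{op}\le C(\sqrt\Delta+\sqrt{\log p})$. Gaussian concentration bounds the second moment in the same way. Also $\mathsf EY_0^2\preceq\Delta I$. Therefore
$$
\mathsf E\|\tilde Y\|_{op}^2\le C\xi^4(\Delta+\log p),\qquad V\preceq\xi^4\Delta I,\qquad\operatorname{Var}Y_{ij}\le\xi^2 .
$$
Apply Lemma 1(a) to the first norm and Lemma 1(b) to the second. One of the two has a width with $w^2=Cr$. Since $\|V\|_{op}\le r$, we may take $w^2\ge2\|V\|_{op}$.

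*Assumption 3.* Let $U_1,\dots,U_d$ be an orthonormal basis of $\mathcal L$, so that $V=\sum_iU_i^2$ and $\operatorname{tr}V=d$. The inverse of a compression of a positive operator is at most the compression of its inverse. For $\Omega\in\mathcal P_G$ this gives
$$
\operatorname{tr}\{Hf''(\Omega)^{-1}\}\le\sum_i\operatorname{tr}(U_i\tilde\Omega U_i\tilde\Omega)\le\operatorname{tr}(V\tilde\Omega^2)\le2d+2\|V\|_{op}\|\tilde\Omega-I\|_F^2 .
$$
So the assumption holds with $\gamma=2$.

Theorem 1 now gives (8) for large $C_0$. The bound for $J_k$ follows from (4). Since $\bar M$ minimizes $\Gamma$, strong convexity of $\Phi_k$ gives
$$
\frac\beta{4\xi^2}\|M_k-\bar M\|_F^2\le\Phi_k(\bar M)-\Phi_k(M_k)\le2\mathcal E_k .
$$
For the last claim, use $r\le p$ and let $\xi\to\infty$. ∎

### A.3 Proof of Theorem 3

For (1), we have $T=\sum_{j\ge3}(-1)^j\eta^{j-2}\operatorname{tr}\{(M^{-1}Y)^j\}/j$. Computing (5) through order $\eta^{2k}$ requires a number of polynomial multiplications that is itself polynomial in $d$ and $k$. The factors have degree at most $6k+1$ in the $d$ entries of $Y$, hence at most $(d+1)^{6k+1}$ monomials. Gaussian moments are tabulated by the integration-by-parts recursion. So $\Phi_k(M)$ costs $(2d)^{O(k)}$ operations. Differentiating each operation gives the gradient at a further factor $O(d)$.

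The set $\Theta(\xi)$ contains a Frobenius ball of radius $1/2$ and lies in one of radius $\xi\sqrt p$. Symmetric Gaussian elimination supplies separating hyperplanes. Differentiating the identity $I_G(\delta,sD)=s^{-\beta p-d}I_G(\delta,D)$ at $s=1$ gives
$$
\operatorname{tr}(\Sigma\bar M)=p+d/\beta, \tag{12}
$$
so $\operatorname{tr}\Sigma\le\xi(p+d/\beta)$. With the bounds on $a_j$, this shows that $|\Phi_k|\le(2\beta d\xi)^{C}$ on $\Theta(\xi)$.

Suppose a convex function is bounded in absolute value by $B$ on a convex body with outer-to-inner radius ratio $R$. The ellipsoid method minimizes it to accuracy $\varepsilon$ in $O(d^2\log(BR/\varepsilon))$ iterations (Bubeck, 2015, Section 2.2). This gives the stated cost, and Theorem 2 gives the accuracy. ∎

## B Other proofs

### B.1 Proof of Lemma 1

For $\tau\ge1$ we have $1-e^{-9\tau^2/2}\ge1-\frac12e^{-\tau^2}\ge\exp(-e^{-\tau^2})$. Recall also that $\|B\|_*=\sup_{\|T\|_{op}\le1}|\operatorname{tr}(BT)|$.

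(a) Assume $H=I$ and put $w_0^2=\mathsf E\|g\|^2$. A real linear functional $l$ of dual norm one has $|l|^2=\mathsf E(l\cdot g)^2\le w_0^2$. So the norm is $w_0$-Lipschitz on $\mathbb R^d$. Gaussian concentration gives $\mathsf P(\|g\|>4\tau w_0)\le e^{-9\tau^2/2}$, which implies (W1).

The real and imaginary parts of a contraction $T$ are averages of orthogonal matrices, so $\mathsf E\|Tg\|^2\le4w_0^2$. Now (W2) follows from $\operatorname{tr}(BT)=\mathsf E\,g^\top BTg$ and the Cauchy–Schwarz inequality.

(b) For a centered Gaussian vector, $\mathsf P(\max_i|Y_i|\le s)\ge\prod_i\mathsf P(|Y_i|\le s)$ (Šidák, 1967). This gives (W1).

Let $l_i$ be the columns of $H^{-1/2}$, so that $|l_i|^2=\operatorname{Var}Y_i$. Then
$$
\operatorname{tr}(H^{-1/2}BH^{-1/2}T)=\sum_{i,j}B_{ij}\,l_j^\top Tl_i .
$$
The complex Grothendieck inequality (Pisier, 2012) states that
$$
\Big|\sum_{i,j}B_{ij}\langle x_i,x_j'\rangle\Big|\le\tfrac32\sup_{|y_i|,|y_j'|\le1}|y^\top By'|
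$$
for vectors $x_i,x'_j$ of length at most one in a Hilbert space. This gives (W2). ∎

### B.2 Proof of Lemma 2

*Step 1: one application of $N_t$.* Let $F$ be holomorphic with $[F]_{\ell+\sigma}\le3/4$. Fix $z\in B_\ell$ and Euclidean unit vectors $u,u'\in\mathbb C^d$. Symmetry of third derivatives and Cauchy's estimate give
$$
|(\partial_uF'')y|=|(\partial_yF'')u|\le\|y\|/\sigma .
$$
Applying (W2) to $(\partial_uF'')^*(\partial_uF'')$, we get
$$
\|\partial_uF''(z)\|_F\le w/\sigma. \tag{13}
$$
If $h$ is holomorphic with $|h|\le1$ on $B_{\ell+\sigma}$, Cauchy's estimate in two variables gives $|y^\top h''(z)y'|\le4\|y\|\|y'\|/\sigma^2$. So (W2) yields
$$
\|h''(z)\|_*\le4w^2/\sigma^2. \tag{14}
$$

Put $S=(I+tF'')^{-1}$, so that $\|S\|_{op}\le4$. Then $\partial_uN_t(F'')=\frac12\operatorname{tr}\{S^2(\partial_uF)''\}$, and
$$
\partial_{u'}\partial_uN_t(F'')=\tfrac12\operatorname{tr}\{S^2(\partial_u\partial_{u'}F)''\}-\tfrac t2\operatorname{tr}\big\{\big(S(\partial_{u'}F'')S^2+S^2(\partial_{u'}F'')S\big)\partial_uF''\big\}.
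$$
By (14) with $h=\partial_u\partial_{u'}F$, the first term is at most $32w^2/\sigma^2$ in modulus. By (13), the second is at most $64w^2/\sigma^2$. Taking $h=\partial_{u_0}F$ bounds $\partial_{u_0}N_t(F'')$ in the same way as the first term. Thus
$$
[N_t(F'')]_\ell\le2^7w^2/\sigma^2. \tag{15}
$$

*Step 2: differences.* Suppose that $[F]_{\ell+\sigma}$ and $[\check F]_{\ell+\sigma}$ are at most $5/8$. Then (15) applies to $\check F+\lambda(F-\check F)$ for all complex $\lambda$ within $1/(8[F-\check F]_{\ell+\sigma})$ of $[0,1]$. Cauchy's estimate in $\lambda$ gives
$$
[N_t(F'')-N_t(\check F'')]_\ell\le2^{10}w^2\sigma^{-2}[F-\check F]_{\ell+\sigma}. \tag{16}
$$

*Step 3: induction.* Put $b=2^{12}|\hbar|w^2$. We claim that, whenever $16bj\le\sigma^2<1$, the function $P_j$ is defined on $B_{1-\sigma}$ and
$$
[P_j(t,\cdot)-P_{j-1}(t,\cdot)]_{1-\sigma}\le(bjt/\sigma^2)^j. \tag{17}
$$
If (17) holds through index $j$, then $[P_i-v]_{1-\sigma}\le\sum_{l\ge1}16^{-l}<1/8$ for $i\le j$. In particular $[P_i]_{1-\sigma}\le5/8$, so $P_{j+1}$ is defined.

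The case $j=1$ follows from (15). For the inductive step, suppose $16b(j+1)\le\sigma^2$ and set $\sigma'=\sigma\sqrt{j/(j+1)}$. Then $16bj\le\sigma'^2$ and $\sigma-\sigma'\ge\sigma/(2j+2)$. By (16) and the hypothesis at $\sigma'$,
$$
[P_{j+1}-P_j]_{1-\sigma}\le\frac{b(j+1)^2}{\sigma^2}\int_0^t\Big(\frac{b(j+1)s}{\sigma^2}\Big)^jds=\Big(\frac{b(j+1)t}{\sigma^2}\Big)^{j+1}.
$$

Taking $\sigma=1/4$ gives the first two bounds of the lemma. The third holds because $|N_t(A)|\le d$ when $\|A\|_{op}\le5/8$. The last is (13) with $\sigma=1/5$. Each step of the iteration preserves holomorphy in $(z,\hbar)$. ∎

### B.3 Proof of Lemma 3

*Step 1: the exact flow.* Let $\phi_s$ be the $\mathsf N(0,sI)$ density. For $t\in(0,1]$ and $x\in\mathbb R^d$ define
$$
\beta F(t,x)=\sup_\theta\Big\{-\log\int e^{\theta\cdot(y-x)-\beta v(y)}\phi_{t/\beta}(y-x)\,dy\Big\}.
$$
Put $s=\beta/t$, and let $\Lambda^*(s,\cdot)$ be the Legendre transform of
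$$
\Lambda(s,\theta)=\log\int e^{\theta\cdot y-\beta v(y)-s|y|^2/2}\,dy .
$$
Completing the square gives
$$
\beta F=\Lambda^*(s,x)-\frac s2|x|^2-\frac d2\log\frac s{2\pi},\qquad\Lambda^*(\beta,x)=\tilde\Gamma(x). \tag{18}
$$
Thus $F$ is smooth for $t>0$.

Let $\mathsf C$ be the covariance of the tilted law with mean $x$. Then $(\Lambda^*)''=\mathsf C^{-1}$ and $\partial_s\Lambda^*=(|x|^2+\operatorname{tr}\mathsf C)/2$. Hence $\mathsf C=(t/\beta)(I+tF'')^{-1}$ and
$$
\beta\,\partial_tF=N_t(F'').
$$
We use the inequality of Brascamp and Lieb (1976): a density proportional to $e^{-U}$, with $U''\succ0$ on a convex set, has covariance at most $\mathsf E(U'')^{-1}$. It gives $\mathsf C\preceq(s-3\beta/4)^{-1}I$, which means $F''\succeq-\frac34I$.

Since $-\frac34I\preceq v''\preceq6I$, Jensen's inequality gives $\beta F\le\beta v+3td$. The choice $\theta=\beta\nabla v(x)$ gives $\beta F\ge\beta v+\frac d2\log(1-3t/4)$. So $F$ extends continuously to $F(0,\cdot)=v$, and it grows at most quadratically in $x$.

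*Step 2: extending the approximate solution.* Write $P=P_k$ with $\hbar=1/\beta$. Let $K=\{x\in\mathbb R^d:\|x\|\le1/2\}$, and let $\Pi$ be the Euclidean projection onto $K$. Define
$$
y(x)=\mathsf E\,\Pi(x+g/\sqrt\beta)\in K,\qquad\nu(x)=x-y(x),\qquad\varrho(x)^2=\mathsf E\operatorname{dist}(x+g/\sqrt\beta,K)^2 .
$$
The map $y$ is smooth and 1-Lipschitz, and $|\nu|\le\varrho$. For a vector function $\psi$, Bessel's inequality gives $\|\mathsf E\,\psi(g)g^\top\|_F^2\le\mathsf E|\psi(g)|^2$. Combining this with Gaussian integration by parts gives, for fixed $u\in\mathbb R^d$,
$$
\|D\nu\|_F\le\sqrt\beta\,\varrho,\qquad\|(u\cdot y)''\|_F\le\sqrt\beta\,|u|. \tag{19}
$$
Here $D$ denotes the Jacobian. The second bound uses $|\nabla(u\cdot\Pi)|\le|u|$.

Extend $P$ to all of $\mathbb R^d$ by
$$
\hat P(t,x)=P(t,y)+\nabla P(t,y)\cdot\nu .
$$
With derivatives of $P$ evaluated at $y$, we have $\nabla\hat P=\nabla P+Dy^\top P''\nu$, and so
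$$
\hat P''-P''=-P''D\nu+Dy^\top P''D\nu+Dy^\top(\partial_\nu P'')Dy+\sum_i(P''\nu)_i\,y_i'' .
$$
Lemma 2, (19) and $w\le\sqrt\beta$ imply
$$
\|\hat P''(t,x)-P''(t,y)\|_F\le8\sqrt\beta\,\varrho. \tag{20}
$$

*Step 3: comparison.* Let $W=\beta(F-\hat P)$. Taylor's theorem for $v$ gives $|W(0,\cdot)|\le3\beta\varrho^2$. For $t>0$,
$$
\partial_tW=\{N_t(F''(x))-N_t(P''(y))\}+\{N_t(P_k''(y))-N_t(P_{k-1}''(y))\}-\partial_\nu N_t(P_{k-1}'')(y).
$$
By Lemma 2, the second term is at most $\epsilon:=4d(\beta\hbar_k)^{-k}$ in modulus, and the third is at most $40\sqrt{\beta d}\,\varrho$. The first equals $\operatorname{tr}\{a(F''(x)-P''(y))\}$, where
$$
a=\frac12\int_0^1\big\{I+t\lambda F''(x)+t(1-\lambda)P''(y)\big\}^{-2}d\lambda,\qquad0\preceq a\preceq8I .
$$
Put $\mathcal M=\partial_t-\beta^{-1}\operatorname{tr}(a\nabla^2)$. By (20) and $\|a\|_F\le8\sqrt d$,
$$
|\mathcal MW|\le\epsilon+104\sqrt{\beta d}\,\varrho\le\epsilon+52\sqrt\kappa\,d+52\beta\varrho^2/\sqrt\kappa .
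$$

Now set
$$
b(t,x)=\beta\,\mathsf E\operatorname{dist}\big(x+\sqrt{(1+16t)/\beta}\,g,\,K\big)^2 .
$$
This function is convex in $x$ and satisfies $\partial_tb=(8/\beta)\operatorname{tr}b''$. Hence $\mathcal Mb\ge0$ and $b\ge b(0,\cdot)=\beta\varrho^2$. It follows that
$$
\bar W=t(\epsilon+52\sqrt\kappa\,d)+(3+52t/\sqrt\kappa)\,b
$$
satisfies $\mathcal M\bar W\ge|\mathcal MW|$ and $\bar W(0,\cdot)\ge|W(0,\cdot)|$.

We claim that $|W|\le\bar W$. Choose $L$ so large that $\omega=e^{Lt}(1+|x|^2)^2$ satisfies $\mathcal M\omega>0$. If the claim fails, then for one sign and a small $\eta>0$, the function $\pm W-\bar W-\eta\omega$ attains a positive maximum at a point with $t>0$. At such a maximum, $\mathcal M$ applied to the function is nonnegative. But it is negative everywhere, a contradiction.

Finally, let $\|x\|\le1/4$. Then $x+\sqrt{17/\beta}\,Z\in K$, so (9) gives $b(1,x)\le34\kappa d$. Hence $|W(1,x)|\le\epsilon+Cd\sqrt\kappa$. Taylor's theorem on $K$ also gives $\beta|\hat P(1,x)-P(1,x)|\le\beta\varrho^2\le34\kappa d$. Together with (18), this proves the lemma. ∎

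### B.4 Proof of Lemma 4

Let $X$ attain the minimum in (3) for $\tilde\Gamma(0)$. It has mean zero and density proportional to $e^{\theta\cdot x-\beta\tilde f(x)}$, which is log-concave relative to $\mathsf N(0,4I/\beta)$. For such a vector, Hargé (2004) proves that $\mathsf E\psi(X)\le\mathsf E\psi(2g/\sqrt\beta)$ for every convex $\psi$. By Strassen (1965), this is equivalent to the existence of a coupling with $X=\mathsf E[2g/\sqrt\beta\mid X]$.

Combine this coupling with (9), and put $X_0=\mathsf E[2Z/\sqrt\beta\mid X]$. Then
$$
\|X_0\|\le\tfrac1{20},\qquad\mathsf EX_0=0,\qquad\mathsf E|X-X_0|^2\le8\kappa d/\beta,\qquad\mathsf E|X|^2\le4d/\beta. \tag{21}
$$

*Upper bound on $\Gamma(0)$.* Let $Z'$ be an independent copy of $Z$, and put $X_1=X_0+\kappa^{1/4}Z'/\sqrt\beta$. Then $\mathsf EX_1=0$ and $\|X_1\|<1$. By (9), $\mathsf E|Z|^2=d\{1+O(\sqrt\kappa)\}$. Therefore
$$
\mathsf E|X-X_1|^2\le\frac{\sqrt\kappa\,d}\beta(1+C\sqrt\kappa)
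$$
and
$$
\mathsf h(Z)\ge\frac d2\log(2\pi)+\frac12\mathsf E|Z|^2-\kappa d\ge\frac d2\log(2\pi e)-Cd\sqrt\kappa .
$$
The chain rule for entropy and the maximum entropy property of the Gaussian give
$$
\begin{aligned}
\mathsf h(X_1)-\mathsf h(X)&=\mathsf h(X_1\mid X)-\mathsf h(X\mid X_1)\\
&\ge\mathsf h\Big(\frac{\kappa^{1/4}Z}{\sqrt\beta}\Big)-\frac d2\log\frac{2\pi e\,\mathsf E|X-X_1|^2}d\ \ge\ -Cd\sqrt\kappa .
\end{aligned}
$$
Also $f(X_1)=\tilde f(X_1)\le\tilde f(X)+7|X||X-X_1|+\frac72|X-X_1|^2$. Using $X_1$ in (3) gives $\Gamma(0)\le\tilde\Gamma(0)+Cd\kappa^{1/4}$.

*Lower bound on $\Gamma(0)$.* Let $X'$ attain the minimum for $\Gamma(0)$. It is log-concave, so its second moment is finite. The Brascamp–Lieb inequality and Assumption 3 give $\beta\,\mathsf E|X'|^2\le\gamma d+w^2\mathsf E|X'|^2$. Hence $\mathsf E|X'|^2\le2\gamma d/\beta$.

Couple $X'$ and $X$ optimally for quadratic cost. If $X$ has a density $q$ with finite Fisher information, displacement convexity of entropy gives
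$$
\mathsf h(X')-\mathsf h(X)\le-\mathsf E\,\nabla\log q(X)\cdot(X'-X)
$$
(Ambrosio et al., 2008, Sections 10.1 and 10.4). The two means agree, so the right side equals $\beta\,\mathsf E\,\nabla\tilde f(X)\cdot(X'-X)$.

The functions $f$ and $\tilde f$ coincide near $X_0$. Convexity of $f$ and the upper bound on $\tilde f''$ therefore give
$$
f(X')-\tilde f(X)\ge\nabla\tilde f(X_0)\cdot(X'-X)-\tfrac72|X-X_0|^2 .
$$
Combining the last two displays with (21) and the Cauchy–Schwarz inequality,
$$
\Gamma(0)-\tilde\Gamma(0)\ge-7\beta\,\mathsf E\{|X-X_0||X'-X|\}-\tfrac72\beta\,\mathsf E|X-X_0|^2\ge-Cd\sqrt{\gamma\kappa}.\qquad∎
$$

### B.5 Proof of Proposition 1

Both $\Gamma$ and $\Phi_k$ add over connected components, so consider one clique. Put $s=(q+1)/2$. The tilts of $e^{-\beta f}$ are Wishart distributions. Up to a term depending only on $q$,
$$
\Gamma(M)=\beta f(M)-s\log\det M+q(\beta+s)\{\log(\beta+s)-1\}-\sum_{i=0}^{q-1}\log\,(\beta+i/2)!,
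$$
where factorials are defined by Euler's integral. Stirling's series and (6) identify the coefficients as
$$
a_k=\frac{(-1)^{k+1}}{k(k+1)}\Big\{qs^{k+1}-\sum_{i=0}^{q-1}\mathrm B_{k+1}(1+i/2)\Big\},
$$
with $\mathrm B_j$ the Bernoulli polynomials. These do not depend on $M$, and $\det Q(M)\propto(\det M)^{-2s}$. So $\Gamma-\Phi_k$ is constant.

As $q\to\infty$, we have $|a_k|\sim q(q/2)^{k+1}/\{k(k+2)\}$, which is of order $dq^k$ for fixed $k$. Theorem 2 at order $k+1$ gives
$$
|\Gamma-\Phi_k-a_k\beta^{-k}|\le d\{C_0(k+1)q/\beta\}^{k+1},
$$
and the lower bound follows. For $q=1$, use $|\mathrm B_{2j}(1)|\sim2(2j)!/(2\pi)^{2j}$. ∎

### B.6 Proof of Proposition 2

Let $N=d-1$ and $b=1/20$. For $s\in\{0,b\}$, define $\varphi_s$ by $\varphi_s(0)=\varphi_s'(0)=0$ and $\varphi_s''=1+s\tanh^{2j}$. Set
$$
f_s(x)=\varphi_s(x_0)+\sum_{i=1}^N\Big\{\frac{x_i^2}2-b\sin\Big(\frac{x_0}{\sqrt N}\Big)(1-\cos x_i)\Big\}.
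$$
When imaginary parts are less than $1/2$ in modulus, $|\tanh|\le1$ and $|\sin|,|\cos|\le1.13$. The Hessian is diagonal apart from its zeroth row and column, whose off-diagonal entries are at most $1.3b/\sqrt N$. It follows that $\|f_s''-I\|_{op}\le7b<1/2$ on the strip. Both functions are minimized at zero, and their derivatives there agree through order $2j+1$.

For a standard normal $g_1$, let $\zeta=\beta\{1-\cos(g_1/\sqrt\beta)\}$. Then $0\le\zeta\le g_1^2/2$ and $\mathsf E\zeta\to1/2$. Hence $\log\mathsf Ee^{b\zeta\sin u}=bu\,\mathsf E\zeta+O(u^2)$, uniformly in real $u$ and in $\beta$. Integrating out $x_1,\dots,x_N$ gives
$$
\log\int e^{-\beta f_s}=\frac N2\log\frac{2\pi}\beta+\log\int\exp\big\{-\beta\varphi_s(x)+b\,\mathsf E\zeta\,\sqrt N\,x+O(x^2)\big\}\,dx .
$$
Now $\varphi_s(x)=(1+s)x^2/2+O_j(1+|x|)$. Bound the last integral above and below by Gaussian integrals, and use $\beta\to\infty$ and $\beta=o(\sqrt N)$. Its logarithm is
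$$
\{1+o(1)\}\frac{b^2N}{8(1+s)\beta}.
$$
The two values of $s$ give a difference of order $N/\beta$. ∎

### B.7 Proof of Proposition 3

Fix a vertex $i$ with neighbor set $A$. Let $\Omega_{-i}$ be $\Omega$ with row and column $i$ deleted, and put
$$
B=\{(\Omega_{-i}^{-1})_{AA}\}^{-1}\preceq\Omega_{AA},\qquad\omega=\Omega_{Ai},\qquad\omega_0=\Omega_{ii}-\omega^\top B^{-1}\omega=1/(\Omega^{-1})_{ii}.
$$
Given $\Omega_{-i}$, the density of $(\omega_0,\omega)$ is proportional to
$$
\omega_0^\beta\exp\{-\beta(\Sigma_{ii}\omega_0+\Sigma_{ii}\,\omega^\top B^{-1}\omega+2\Sigma_{iA}\omega)\},\qquad\omega_0>0. \tag{22}
$$

(a) By (22), $\mathsf E(\Omega^{-1})_{ii}=\Sigma_{ii}$. Jensen's inequality gives $\operatorname{tr}\bar M^{-1}\le\operatorname{tr}\Sigma\le p\xi_0$. Identity (12) gives $\operatorname{tr}\bar M\le2p\xi_0$.

(b) In (22), $\omega$ is Gaussian with mean $-B\Sigma_{Ai}$ and covariance $B/(2\beta)$, and $\mathsf E\omega_0=1+1/\beta$. Let $\lambda=\|\bar M\|_{op}$, so that $0\preceq\mathsf EB\preceq\lambda I$. Then
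$$
1\le\bar M_{ii}=1+\frac{2+|A|}{2\beta}+\Sigma_{iA}(\mathsf EB)\Sigma_{Ai}\le\frac32+\frac\lambda{25},\qquad\sum_{j\ne i}|\bar M_{ij}|\le\sqrt\Delta\,\lambda\,|\Sigma_{Ai}|\le\frac\lambda5 .
$$
Gershgorin's theorem gives $\lambda\le2$, and then $\lambda_{\min}(\bar M)\ge3/5$.

(c) Take $k=\lceil\log(2d)\rceil$. For large $C_1$, Theorem 2 applies, $\mathcal E_k\le1$ and $\beta>784$. Define $E(M)\in\mathcal S_G$ by $\partial_UR_k(M)=\operatorname{tr}\{E(M)U\}$ for $U\in\mathcal S_G$. On the balls used in Appendix A.2, $\|z^{-1}-M^{-1}\|_{op}\le\xi/5$. So (7) gives $\max_{i,j}|E_{ij}(M)|\le C_1\xi r/\beta$ on $\Theta(\xi)$.

By hypothesis, for each $M\in\Theta(\xi/2)$ there is a matrix in $\Theta(\xi/2)$ whose inverse agrees with $\Sigma+E(M)$ on the diagonal and the edges. It is unique by strict convexity of $-\log\det$, and it is continuous in $M$ by compactness. Brouwer's theorem gives a fixed point $M_*$, which is a stationary point of $\Phi_k$.

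Consider the ellipsoid $\{M:Q(M_*)[M-M_*,M-M_*]\le1/49\}$. On it, $\frac67M_*\preceq M\preceq\frac87M_*$. So it lies in $\Theta(\xi)$, and $Q(M)\succeq Q(M_*)/2$ there. On its boundary, (8) gives
$$
\Gamma(M)-\Gamma(M_*)\ge\beta/392-2\mathcal E_k>0 .
$$
Since $\Gamma$ is convex, its minimizer $\bar M$ lies in the ellipsoid.

(d) We verify (c). The condition on $\beta$ holds for large $C_2$. Consider the same ellipsoid around the mode, which lies in $\Theta(\xi/2)$. On its boundary, $f$ exceeds its minimum by at least $1/196$. Replacing $\Sigma$ by $\Sigma'$ changes this excess by at most $\xi\sqrt{2d}\cdot C_1\xi r/\beta$, which is less than $1/196$ for large $C_2$. So the perturbed function has a stationary point inside the ellipsoid. The inverse of that point agrees with $\Sigma'$ on the diagonal and the edges. ∎
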